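\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,bm,booktabs}
\usepackage{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\bw}{\bm w}
\newcommand{\ba}{\bm a}
\newcommand{\bq}{\bm q}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\BITS}{\mathrm{BITS}}
\newcommand{\cA}{\mathcal A}
\newcommand{\cL}{\mathcal L}
\newcommand{\eps}{\varepsilon}

\title{An Inverse-Ackermann Frontier for Interaction\\
in Decentralized Complementary Allocation}
\author{Claude}
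\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In Essaidi's model of complementary allocation, each of $m$ cooperative agencies sees one coordinate of an individual's endowment. Utility is the smallest coordinate after top-ups, and supplies bind in expectation under a known distribution. One round of threshold reports, of $O(\log\log(1/\OPT))$ bits each, is known to recover a constant fraction of the full-information welfare $\OPT$. We determine what further rounds are worth, for \textbf{arbitrary protocols}, when cost is the expected number of bits an agency sends per individual.

Let $\lambda_1=\lceil\log_2\rceil$, $\lambda_2=\log^*$, $\lambda_3=\log^{**},\ldots$ be the inverse-Ackermann hierarchy, and fix $\rho\in(0,1)$. On every instance, $k$ rounds recover welfare $\rho\,\OPT$ with
\[\rho\,\log_2\lambda_k(1/\OPT)\]
bits per agency, up to lower-order terms. For every $m\ge3$, some instances require $(1-\frac1{m-1})^2$ times as many. The leading term is therefore tight within a factor of four, and \textbf{its constant becomes exact} as $m$ grows. The lower bound permits randomization, free feedback, and joint coding of arbitrarily many individuals. It holds even for the Shannon information carried by the messages.

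Consequently, for $m\ge3$, any sufficiently large constant bit budget, and all sufficiently small $\OPT$, the worst-case number of rounds needed is $\alpha(1/\OPT)-1$ or $\alpha(1/\OPT)$, where $\alpha$ is the \textbf{inverse Ackermann function}. With two agencies, or with independent coordinates, one round suffices at a cost that does not depend on $\OPT$.
\end{abstract}

\section{Introduction}\label{sec:intro}

A job-training office must decide how much to invest in an applicant. The investment pays off only up to the level that the applicant's health and housing can sustain, and those facts are on file at two other offices. The offices could exchange one detailed form for every applicant. They could also start with a very short form and follow up on the few cases in which a large investment looks worthwhile. The second procedure takes more rounds, but most applicants generate almost no traffic.

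\citet{essaidi2026} gave a minimal model of such decisions. An individual has baselines $\bw\in[0,1]^m$. Agency $j$ sees only $w_j$ and adds a top-up $x_j$ from a limited supply, and utility is $\min_j(w_j+x_j)$, capped at one. She showed that agencies that do not communicate can lose nearly all of the full-information welfare $\OPT$. One round of reports on a dyadic ladder of thresholds recovers $\OPT/8$ with $\Theta(\log\log(1/\OPT))$ bits per agency. That order is optimal among fixed-length, one-round ladder protocols, and interaction is left outside her model.

We take up her underlying question without those restrictions: \textbf{\emph{given $k$ rounds and any message language, how much must agencies communicate to recover a prescribed share of $\OPT$?}}

\paragraph{Note on communication accounting.}
Welfare and supplies are population averages, and we measure communication in the same way, in expected bits per individual. Agencies may also encode the records of many individuals together. Our protocols need no such batching, and our lower bounds hold in spite of it.

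\subsection{Results}

Write $b=\log_2\max\{4,\lambda_k(1/\OPT)\}$, where $\lambda_k$ is the $k$th function in the sequence $\log,\log^*,\log^{**},\ldots$ For $m\ge3$ and $0<\rho<1$, Theorem~\ref{thm:frontier} places the worst-case cost of welfare $\rho\,\OPT$ in $k$ rounds between
\[
\Bigl(1-\frac1{m-1}\Bigr)^{2}\rho b-O(\log b)
\qquad\text{and}\qquad
\rho b+O\Bigl(\log\frac b{1-\rho}\Bigr)
\]
bits per agency. The implied constants are absolute, so $k$ and $m$ may vary with $\OPT$. The table fixes $\rho$ and lets $\OPT\downarrow0$.

\begin{center}\small
\begin{tabular}{@{}llll@{}}
\toprule
\textbf{Instances}&\textbf{Rounds}&\textbf{Expected bits per agency}&\textbf{Result}\\
\midrule
Worst case, $m\ge3$&$1$&$\Theta(\log\log(1/\OPT))$&Theorem~\ref{thm:frontier}\\
&$2$&$\Theta(\log\log^*(1/\OPT))$&\\
&any fixed $k$&$\Theta(\log\lambda_k(1/\OPT))$&\\
&$\alpha(1/\OPT)-2$&unbounded&Corollary~\ref{cor:rounds}\\
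&$\alpha(1/\OPT)$&$O(1)$&\\
\midrule
Two agencies&$1$&$O(1)$&Proposition~\ref{prop:easy}\\
Independent coordinates&$1$&$O(\log m)$&\\
\bottomrule
\end{tabular}
\end{center}

\paragraph{Each round moves one step along the Ackermann hierarchy.}
Some optimal rule raises each individual to a level $V$ that can be compared with any threshold using one bit from each agency. The ratio $V/\OPT$ has mean one. Once the agencies know that it is large, they know that the case is rare and can afford long messages. We use $k$ nested ladders, and in each round the lower bound already established pays for a search in the next, denser ladder. Only the first round has a cost that grows with $1/\OPT$.

\paragraph{No message language does better.}
The hard instance arranges welfare scales at the leaves of a depth-$k$ tree with rapidly growing degrees. A valuable individual has $m-1$ coordinates at the same leaf. A decoy has some coordinate further left, and is far more common. After a cheap first round, two agencies typically have not ruled out lying in an earlier branch. Every agency must then suspect a decoy, so none can afford to name the next branch, and the same uncertainty recurs one level down. After $k$ rounds, spending on the valuable individuals still goes mostly to decoys.

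\paragraph{The hierarchy needs three agencies and correlation.}
If either is absent, one round achieves a cost independent of $\OPT$.

\subsection{Positioning and scope}

The model, referral profiles, geometric ladders, and the use of targets and decoys all come from \citet{essaidi2026}. That paper also announces a companion bound for unrestricted protocols, obtained by counting transcripts of bounded length. Such counting does not control expected length. Indeed, her two-agency equal-revenue family has constant cost in our measure (Proposition~\ref{prop:easy}).

Communication requirements of allocation were studied by \citet{nisan2006} and \citet{blumrosen2007}. The role of rounds in matching and combinatorial auctions was studied by \citet{dobzinski2019}, \citet{alon2015}, and \citet{assadi2017}. \citet{ma2008} show that interaction can lower the amortized cost of computing a function. Closest to our protocols are the multi-round quantizers of \citet{boyle2015}, which find the maximum of i.i.d.\ values and are optimized within that class. Tight round hierarchies of iterated-logarithm type are known for the expected cost of equality \citep{brody2012} and for sparse set disjointness \citep{saglam2013}. We know of no earlier inverse-Ackermann hierarchy for communication in allocation.

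Several tools are borrowed. The nested ladders follow the recursion familiar from range queries \citep{yao1982,alon1987}, and are related to unbounded search \citep{bentley1976,reingold1991}. The reduction from a batch to one individual is the conditional-information argument of \citet{baryossef2004}. The new ingredients of the lower bound are the tree of decoys and the invariant that is carried down it.

\subsection{Organization}

Section~\ref{sec:model} defines protocols and their costs. Section~\ref{sec:exact} expresses the optimum through referral profiles, and Section~\ref{sec:upper} gives the protocol. Section~\ref{sec:lower} contains the lower bound and the resulting frontier. Section~\ref{sec:scope} treats the one-round cases and the limits of the results. Proofs are in Appendix~\ref{app:proofs}.

\section{Model and protocol semantics}\label{sec:model}

An instance consists of a public Borel distribution $F$ on $[0,1]^m$, with $m\ge2$, and public supplies $q_1,\ldots,q_m\ge0$. Top-ups $X_1,\ldots,X_m$ are \emph{feasible} if $0\le X_j\le1-w_j$ and $\E X_j\le q_j$ for all $j$. Their \emph{welfare} is $\E\min_j(w_j+X_j)$. The benchmark $\OPT$ is the supremum of welfare over feasible top-ups that are measurable functions of the whole type $\bw\sim F$. We assume $\OPT>0$. Logarithms have base two, and constants in $O(\cdot)$ are absolute from here on.

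\subsection{Interactive protocols}

A \emph{$k$-round protocol} acts on a batch of $n\ge1$ individuals with independent types $\bw^1,\ldots,\bw^n\sim F$. The designer chooses $n$. Agency $j$ sees coordinate $j$ of every type, a public seed $R$, and a private seed. The seeds are independent of each other and of the types.

In each round, all agencies simultaneously send binary strings, which are then shown to everyone at no charge. Each string comes from a prefix-free set determined by the sender, $R$, and the earlier rounds. After round $k$, each agency chooses its top-ups from everything it has seen. Loads and welfare are averaged over the batch and the randomness. This model includes a clearing rule with arbitrary free feedback, since the agencies can compute that feedback themselves.

Let $\Pi_t$ be the transcript through round $t$, and let $\Pi=\Pi_k$. We use two costs:
\[
\text{rate}=\frac1n\max_j\E[\text{bits sent by agency }j],
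\qquad
\text{disclosure}=\frac1n\,I(\bw^1,\ldots,\bw^n;\Pi\mid R).
\]
Entropy is at most the expected length of a prefix-free encoding, so
\begin{equation}\label{eq:disclosure}
\text{disclosure}\le\frac1n\sum_j\E[\text{bits sent by agency }j].
\end{equation}
For an instance, take the infimum of the rates of feasible $k$-round protocols with welfare at least $\rho\,\OPT$. Define $\BITS_k(m,\eta,\rho)$ as the supremum of this value over $m$-agency instances with $\OPT=\eta$.

\subsection{The Ackermann hierarchy}

For integers $x\ge0$, set
\[A_1(x)=2^x,\qquad A_{k+1}(0)=1,\qquad A_{k+1}(x+1)=A_k\bigl(A_{k+1}(x)\bigr).\]
For $y\ge1$ and $0<\eta\le1$, define
\begin{gather*}
\lambda_k(y)=\min\{x\ge0:A_k(x)\ge y\},\qquad
\alpha(y)=\min\{k\ge1:\lambda_k(y)\le4\},\\
b_k(\eta)=\log\max\{4,\lambda_k(1/\eta)\}.
\end{gather*}
By induction, each $A_k$ is strictly increasing, $A_k(x)\ge2^x$, and $A_k(2)=4$. Write $f^{(i)}$ for the $i$-fold iterate of $f$. Since $x\le A_{k+1}(x)$,
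\begin{equation}\label{eq:iterate}
A_k^{(i)}(x)\le A_{k+1}(x+i).
\end{equation}

\section{Exact referral rules}\label{sec:exact}

The \emph{referral profile} of a type at level $\mu$ is $S^\mu(\bw)=\{j:w_j<\mu\}$. An \emph{admission family} is a nonempty family $\cA$ of subsets of $[m]$ that is closed under taking subsets. It prescribes the service level
\[V(\bw)=\max\{\mu\in[0,1]:S^\mu(\bw)\in\cA\}.\]
The maximum exists because $S^0=\emptyset$ and $S^\mu$ is nondecreasing and left-continuous in $\mu$. Moreover,
\begin{equation}\label{eq:compare}
V(\bw)\ge\mu\iff S^\mu(\bw)\in\cA\qquad(0\le\mu\le1).
\end{equation}

\begin{lemma}[Lossless referrals]\label{lem:exact}
Every instance has a random admission family, independent of the type, whose service level satisfies
\[\E V=\OPT\qquad\text{and}\qquad\E(V-w_j)_+\le q_j\quad(j\in[m]).\]
\end{lemma}

Raising an individual through level $\mu$ consumes exactly the resources in $S^\mu$. Integrating over $\mu$ therefore turns the full-information problem into a linear program over profiles. An optimal solution can be chosen to favor smaller profiles.

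We draw $\cA$ from the public seed and put $Y=V/\OPT$, so that
\[\E Y=1,\qquad0\le Y\le1/\OPT.\]
To \emph{query} a finite set $T$ of positive numbers, each agency reports how many $y\in T$ satisfy $y\cdot\OPT\le w_j$. This takes $\lceil\log(|T|+1)\rceil$ bits. By \eqref{eq:compare}, everyone then knows, for each $y\in T$, whether $Y\ge y$.

\section{Nested threshold ladders}\label{sec:upper}

Fix $\eps\in(0,1/2]$ and let $s=\lceil2/\eps\rceil$. The \emph{fine ladder} is $G=\{2^{i/s}:i\in\mathbb Z,\ i\ge-s^2\}$. Let $\lfloor y\rfloor_G$ be the largest element of $G\cup\{0\}$ not exceeding $y$.

\begin{definition}[Nested-ladder protocol]\label{def:protocol}
Set $\kappa_1=\lambda_k(1/\OPT)+1$.
\begin{enumerate}
\item \emph{Search rounds.} For $t=1,\ldots,k-1$, put $i=k-t+1$ and query
\[\{A_i(0),\ldots,A_i(\kappa_t-1)\}\cup\{2^t\}.\]
If $Y<2^t$, set $\kappa=t$ and go to the closing round. Otherwise let $\kappa_{t+1}$ be the largest queried value $A_i(x)$ that is at most $Y$. If the loop is completed or empty, set $\kappa=\kappa_k$.
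\item \emph{Closing round.} Query all points of $G$ below $2^\kappa$. Agency $j$ supplies $(\lfloor Y\rfloor_G\cdot\OPT-w_j)_+$.
\end{enumerate}
\end{definition}

If $A_i(x)\le Y<A_i(x+1)$, then only $A_i(x)\le Y$ levels of the next ladder lie below $A_i(x+1)$. Thus the size of every later query is controlled by $Y$, whose mean is one. The extra threshold $2^t$ lets typical individuals leave early, which makes the cost uniform in $k$.

\begin{theorem}[Recovery in $k$ rounds]\label{thm:upper}
Take any instance and any $k\ge1$, and let $b=b_k(\OPT)$. The nested-ladder protocol is feasible, has welfare at least $(1-\eps)\OPT$, and has rate at most $b+O(\log(1/\eps))$. For every $\rho\in(0,1)$, running it on a random share of the population, with a suitable $\eps$, gives welfare at least $\rho\,\OPT$ at rate at most
\[\rho b+O\Bigl(\log\frac b{1-\rho}\Bigr).\]
\end{theorem}

\section{The price of limited interaction}\label{sec:lower}

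Fix $m\ge3$, $k\ge1$, and an integer $N\ge\max\{m,64\}$. Put $h=m-1$. We call agencies $1,\ldots,h$ \emph{informed} and agency $m$ the \emph{supplier}.

\begin{definition}[Scale tree]\label{def:tree}
Build a tree with all leaves at depth $k$, creating the nodes in depth-first order and identifying each with an integer label. The root has label $N$. A node created immediately after label $u$ gets label $u+1$ if it is a leaf, and $2^{2^{2^u}}$ otherwise. An internal node with label $v$ has $v$ children.

Let $\cL$ be the set of leaves and $L$ the largest label. Let $Q$ be the law of the leaf reached from the root by repeatedly choosing a uniform child.
\end{definition}

An \emph{index} is an element of $\{0\}\cup\cL$. The indices smaller than a node $v$ are $0$ and the leaves to the left of its subtree.

\begin{definition}[Nested target--decoy family]\label{def:family}
For $\ell\in\cL$, let $r_\ell=(\ell!)^{-2m}$ and $p_\ell=r_\ell/\ell^2$. Let $p_0=1-\sum_{\ell\in\cL}(Q(\ell)r_\ell+p_\ell)$. An individual first draws a \emph{class} and then indices $a_1,\ldots,a_h$:
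\begin{itemize}
\item \emph{Target $\ell$}, for $\ell\in\cL$, has mass $Q(\ell)r_\ell$. All indices equal $\ell$.
\item \emph{Decoy $(i,d)$}, for $i\in[h]$ and an index $d$, has mass $p_d/h$. Here $a_i=d$, and the other indices are independent draws from $Q$.
\end{itemize}
For $j\le h$, the baseline is $w_j=0$ if $a_j=0$, and $w_j=\gamma/r_{a_j}$ otherwise. The supplier has $w_m=0$. Given $\eta>0$, choose $\gamma$ so that $\E\min_{j\le h}w_j=\eta$. Supplies are $\bq=(0,\ldots,0,\eta)$.
\end{definition}

\begin{lemma}[Size of the family]\label{lem:size}
We have $p_0\ge1-1/N$ and $\gamma\le\eta$. If $\lceil5mN\log N\rceil<\lambda_k(1/\eta)$, then the family is a valid instance with $\OPT=\eta$.
\end{lemma}

Fix a feasible $k$-round protocol on such an instance. Select one member of the batch uniformly, and write $C$ for its class, $\ba$ for its indices, and $X_m$ for its top-up from the supplier. Let $Z$ consist of its position, the public seed, and the classes of all other members. Then $Z$ is independent of $(C,\ba)$. \emph{Through Lemma~\ref{lem:dilution}, all probabilities and information quantities are conditional on a value of $Z$.}

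For a $t$-round transcript $\pi$, suppose that informed agency $j$ holds index $a$ and is shown the rounds of $\pi$ one at a time. Let $\phi_j(\pi\mid a)$ be the probability that it sends exactly its own messages in $\pi$. Let $\psi_m(\pi)$ be the same probability for the supplier, and put
\[\psi_j(\pi)=\sum_{\ell\in\cL}Q(\ell)\,\phi_j(\pi\mid\ell)\quad(j\le h),
\qquad J=\sum_{j\le h}I(a_j;\Pi\mid C).\]

\begin{lemma}[Reduction to one individual]\label{lem:single}
The transcript law factors as
\begin{equation}\label{eq:factor}
\Prob[\Pi_t=\pi\mid C,\ba]=\psi_m(\pi)\prod_{j\le h}\phi_j(\pi\mid a_j).
\end{equation}
Given $(C,\ba,\Pi_{t-1})$, the law of informed agency $j$'s next message depends only on $(a_j,\Pi_{t-1})$. The value $\E[X_m\mid C,\ba,\Pi]$ depends only on $\Pi$. The average of $J$ over $Z$ is at most the disclosure.
\end{lemma}

The \emph{target experiment} $\Prob_*$ draws $\ell\sim Q$ and runs the protocol on target $\ell$. It weights targets by their contribution to welfare. Let $v_t$ be the ancestor of $\ell$ at depth $t$, so that $v_0=N$ and $v_k=\ell$. Define
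\[\theta_{jt}=\frac{\phi_j(\Pi_t\mid a_j)}{\psi_j(\Pi_t)},
\qquad
K_v=\begin{cases}2^{N^2}&\text{if $v$ is the root},\\ v^{1/(2h)}&\text{for other internal nodes }v.\end{cases}\]

\begin{definition}[Concealment]\label{def:conceal}
Let $1\le t\le k$. In the target experiment, informed agency $j$ is \emph{quiet} at time $t$ if $\theta_{jt}\le K_{v_{t-1}}$. It is \emph{masked} at time $t$ if
\[\phi_j(\Pi_t\mid\ell)\le2\,\phi_j(\Pi_t\mid d)\quad\text{for some index }d<v_t.\]
The run is \emph{concealed} at time $t$ if all informed agencies are quiet and at least two are masked. Let $\chi$ be the probability that it is not concealed at time $k$.
\end{definition}

A quiet agency has revealed a limited amount about its index. A masked agency could plausibly have sent the same messages from a position to the left. We ask for two masked agencies so that every agency has a masked partner.

\begin{lemma}[Concealment persists]\label{lem:persist}
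With $\beta=p_0(h-1)/h$ and $\Lambda=\log\frac N{e\log N}$,
\[\chi\le\frac J{(h-1)\beta\Lambda}+\frac4{\log N}+\frac{4J+1}{N^2}.\]
\end{lemma}

The main term comes from round one, in which all but one of the informed agencies must be unmasked to end concealment. The later rounds together contribute at most $(J+1)/N^2$, however many there are.

\begin{lemma}[Concealed targets yield little welfare]\label{lem:dilution}
The expected utility of the selected individual is at most
\[\gamma\chi+\frac{\gamma+\E X_m}N.\]
\end{lemma}

Averaging the two lemmas over $Z$ gives the lower bound.

\begin{theorem}[Lower bound for all protocols]\label{thm:lower}
Let $m\ge3$, $k\ge1$, $0<\eta\le1$, and $b=b_k(\eta)$. There is a finitely supported $m$-agency instance with $\OPT=\eta$ on which, for every $\rho\in(0,1)$, every feasible $k$-round protocol with welfare at least $\rho\,\OPT$ has disclosure at least
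\[\frac{(m-2)^2}{m-1}\,\rho b-O\bigl(m\log(mb)\bigr).\]
The same bound holds for the expected total number of bits sent per individual.
\end{theorem}

The coefficient exceeds $m-3$. For comparison, the leading term of the total in Theorem~\ref{thm:upper} is $m\rho b$.

\begin{theorem}[The round--communication frontier]\label{thm:frontier}
For all $m\ge3$, $k\ge1$, $0<\eta\le1$, and $0<\rho<1$, with $b=b_k(\eta)$,
\[
\Bigl(1-\frac1{m-1}\Bigr)^2\rho b-O(\log b)
\;\le\;\BITS_k(m,\eta,\rho)\;\le\;
\rho b+O\Bigl(\log\frac b{1-\rho}\Bigr).
\]
In particular, for fixed $k$ and $\rho$, as $\eta\downarrow0$,
\[\sup_{m\ge3}\BITS_k(m,\eta,\rho)=(\rho+o(1))\log\lambda_k(1/\eta).\]
\end{theorem}

Because the error terms do not depend on $k$, the theorem also determines the number of rounds needed for constant cost, to within one.

\begin{corollary}[Rounds at a constant budget]\label{cor:rounds}
There is an absolute constant $c_0$ with the following property. Fix $m\ge3$, $\rho\in(0,1)$, and $B\ge c_0\log\frac2{1-\rho}$. For all sufficiently small $\eta$,
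\[\min\{k:\BITS_k(m,\eta,\rho)\le B\}\in\{\alpha(1/\eta)-1,\ \alpha(1/\eta)\}.\]
\end{corollary}

\section{One-round cases, finite populations, and scope}\label{sec:scope}

The hard family has at least three agencies and correlated coordinates. Both features are necessary for a cost that grows with $1/\OPT$.

\begin{proposition}[When one round suffices]\label{prop:easy}
Let $\eps\in(0,1/2]$. A feasible one-round protocol obtains welfare at least $(1-\eps)\OPT$ at rate
\begin{enumerate}
\item $O(\log(1/\eps))$, if $m=2$;
\item $O(\log(m/\eps))$, if the coordinates are independent under $F$.
\end{enumerate}
\end{proposition}

For large populations, the expected rate in Theorem~\ref{thm:upper} can be replaced by a hard cap. Run the protocol independently on $n$ individuals. The message lengths of a round are known before it starts, so the agencies can stop and serve nobody if an agency's total would exceed $n(\text{rate}+1)$. Stopping preserves feasibility. On a fixed instance its probability, and hence the welfare loss, vanishes as $n\to\infty$ by the law of large numbers.

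The results have the following limits.
\begin{itemize}
\item \textbf{Model.} Agencies cooperate, $(F,\bq)$ is known, and supplies bind ex ante on actual top-ups. Disclosure is an average and gives no individual privacy guarantee.
\item \textbf{Computation.} Lemma~\ref{lem:exact} uses a linear program with $2^m$ variables. We make no claim about running time.
\item \textbf{Asymptotics.} For fixed $m$, the leading constant is determined only within the factor $(1-\frac1{m-1})^2$. The higher levels of the hierarchy separate only at extremely small $\OPT$: we have $\alpha(1/\OPT)\le3$ until $1/\OPT$ exceeds a tower of $65536$ twos.
\end{itemize}

\section{Conclusion}

The doubly logarithmic cost of one-round referrals is the first term of an infinite hierarchy. With three or more agencies and a fixed share of optimal welfare, the worst-case expected cost of $k$ rounds has order $\log\lambda_k(1/\OPT)$, and constant cost takes inverse-Ackermann many rounds. Threshold questions about one individual at a time attain this frontier. For many agencies, neither a richer language nor coding across the population improves even its leading constant.

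\appendix
\section{Proofs}\label{app:proofs}

\subsection{Exact referral rules}

\begin{proof}[Proof of Lemma~\ref{lem:exact}]
Let $\omega_S=\int_0^1\Prob[S^\mu(\bw)=S]\,d\mu$, and consider the linear program
\[\max\sum_{S\subseteq[m]}z_S
\qquad\text{subject to}\qquad
0\le z_S\le\omega_S,\qquad\sum_{S\ni j}z_S\le q_j\quad(j\in[m]).\]
For feasible top-ups $X$ with utility $u(\bw)$, set $z_S=\int_0^1\Prob[S^\mu=S,\ u\ge\mu]\,d\mu$. Then $\sum_Sz_S=\E u$, and $\sum_{S\ni j}z_S=\E(u-w_j)_+\le\E X_j\le q_j$. So the value of the program is at least $\OPT$.

Among its optimal solutions, choose one that minimizes $\sum_S|S|z_S$. Optimality gives $z_\emptyset=\omega_\emptyset$. If $S\subsetneq T$ and $z_T>0$, then $z_S=\omega_S$. Otherwise, moving a little mass from $T$ to $S$ would preserve feasibility and value while lowering $\sum_S|S|z_S$.

Draw $\tau$ uniformly from $(0,1)$. Let $\cA$ consist of $\emptyset$ and all subsets of sets $T$ with $z_T>\tau\omega_T$. By the previous paragraph, a set $S$ with $\omega_S>0$ lies in $\cA$ exactly when $z_S>\tau\omega_S$. Thus $\omega_S\Prob[S\in\cA]=z_S$ for every $S$. Integrating \eqref{eq:compare} over $\mu$ gives
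\[\E V=\sum_Sz_S\ge\OPT,\qquad\E(V-w_j)_+=\sum_{S\ni j}z_S\le q_j.\]
Finally, the top-ups $X_j(\bw)=\E_\tau(V-w_j)_+$ are feasible and give each type utility at least $\E_\tau V$. Hence $\E V\le\OPT$.
\end{proof}

\subsection{Nested ladders}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
\emph{Correctness.} We claim that $Y<A_{k-t+1}(\kappa_t)$ whenever $\kappa_t$ is defined. For $t=1$ this follows from $Y\le1/\OPT$. Suppose that it holds at $t$ and that the search continues, so that $Y\ge2^t>A_i(0)$ with $i=k-t+1$. The query then identifies the $x<\kappa_t$ with $A_i(x)\le Y<A_i(x+1)$. As $\kappa_{t+1}=A_i(x)$, we get
\[\kappa_{t+1}\le Y<A_{i-1}(\kappa_{t+1}).\]
This proves the claim. The closing round therefore starts with $Y<2^\kappa$, and it determines $\lfloor Y\rfloor_G$. At most $k$ rounds are used.

\emph{Welfare.} The service level is at most $V$, so Lemma~\ref{lem:exact} gives feasibility. Also $\lfloor Y\rfloor_G\ge2^{-1/s}Y-2^{-s}$, so $\E\lfloor Y\rfloor_G\ge1-2/s\ge1-\eps$.

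\emph{Rate.} The fine ladder has $s^2+s\kappa$ points below $2^\kappa$. Round one, of either kind, queries at most $s^2+s\kappa_1$ points and costs at most $b+O(\log s)$ bits. A search round $t\ge2$ occurs only if $Y\ge2^{t-1}$, and it queries at most $Y+1$ points. These rounds cost $O(\log^2(2+Y))$ bits in total. A closing round that is not round one has $\kappa\le\max\{1,Y\}$, and costs $O(\log s+\log(2+Y))$ bits. Since $\log^2(2+Y)=O(1+Y)$ and $\E Y=1$, the rate is at most $b+O(\log(1/\eps))$.

For the last statement, take $\eps=(1-\rho)/b$, which is at most $1/2$ because $b\ge2$. Use the public seed to run the protocol with probability $\rho/(1-\eps)\le1$, and otherwise do nothing. This probability is at most $\rho+2\eps$. The rate is thus at most $\rho b+2+O(\log(1/\eps))$.
\end{proof}

\subsection{The hard family and the reduction to one individual}

\begin{proof}[Proof of Lemma~\ref{lem:size}]
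Every leaf exceeds $N$, so $1-p_0\le2(N!)^{-2m}\le1/N$. The targets contribute exactly $\gamma$ to $\E\min_{j\le h}w_j$, so $\gamma\le\eta$. We show that
\begin{equation}\label{eq:size}
(L!)^{2m}\le A_k(\lceil5mN\log N\rceil).
\end{equation}
For $k=1$ we have $L=2N$, and $(L!)^{2m}\le(2N)^{4mN}\le2^{5mN\log N}$.

For $k\ge2$, let $T_i(u)$ be the last label of a subtree of height $i$ whose root is created immediately after label $u$. With $v=A_1^{(3)}(u)$, we have $T_1(u)=2v$ and $T_{i+1}(u)=T_i^{(v)}(v)$. We claim that $T_i(u)\le A_i^{(5)}(u)$ for all $u\ge N$. This is clear for $i=1$. Inductively, by \eqref{eq:iterate} and $6v\le2^v$,
\[T_{i+1}(u)\le A_i^{(5v)}(v)\le A_{i+1}(6v)\le A_{i+1}\bigl(A_1^{(4)}(u)\bigr)\le A_{i+1}^{(5)}(u).\]
Hence $L=T_{k-1}^{(N)}(N)\le A_{k-1}^{(5N)}(N)$. Since $L\ge\max\{m,64\}$,
\[(L!)^{2m}\le2^{2L^3}\le2^{2^L}\le A_{k-1}^{(5N+2)}(N)\le A_k(6N+2).\]
This proves \eqref{eq:size}.

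Under the hypothesis of the lemma, the right side of \eqref{eq:size} is less than $1/\eta$. All baselines are then at most $\gamma(L!)^{2m}\le1$. The top-up $X_m=\min_{j\le h}w_j$ is feasible and has welfare $\eta$. No allocation does better, because $w_m=0$ and $q_m=\eta$.
\end{proof}

We will also use the following immediate consequence of the definitions:
\begin{equation}\label{eq:mass}
p_d\ge u^{-2}(u!)^{-2m}\qquad\text{for every integer $u\ge N$ and every index $d\le u$.}
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:single}]
Let $\xi_j$ consist of agency $j$'s private seed and its coordinates of the other individuals. Coordinates are independent within each class. Given $Z$, the variables $\xi_1,\ldots,\xi_m$ are therefore independent of each other and of $(C,\ba)$.

For fixed $\ba$, the event $\Pi_t=\pi$ is an intersection of $m$ events. The $j$th concerns only $\xi_j$, and is determined by $\pi$ and, if $j\le h$, by $a_j$. This gives \eqref{eq:factor}. It also shows that the conditional law of $\xi_j$ given $(C,\ba,\Pi_t)$ depends only on $(a_j,\Pi_t)$ for $j\le h$, and only on $\Pi_t$ for $j=m$. The claims about the next message and about $X_m$ follow.

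For the last claim, write $\bm C$ for the classes of the whole batch and $\bm W$ for its types. Given $(\bm C,R)$, the $nh$ indices $a_j^\iota$ are independent. Mutual information is superadditive over independent variables, so
\[
n\,\E_ZJ=\sum_{\iota=1}^n\sum_{j\le h}I(a^\iota_j;\Pi\mid\bm C,R)
\le I(\bm W;\Pi\mid\bm C,R)\le I(\bm W,\bm C;\Pi\mid R)=I(\bm W;\Pi\mid R).
\]
The final equality holds because the protocol sees the classes only through the types.
\end{proof}

\subsection{Concealment}

Fix $Z$. Let $\Prob_{id}$ denote probability conditional on the decoy class $(i,d)$. Let $J_{id}$ be the sum of $I(a_j;\Pi)$ under $\Prob_{id}$ over informed $j\ne i$. Indices that are fixed by the class carry no information, so
\begin{equation}\label{eq:J}
J=\sum_{i,d}\frac{p_d}h\,J_{id}.
\end{equation}
Below, $i$ and $j$ range over informed agencies and $d$ ranges over indices. We first record three inequalities.

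\paragraph{Large ratios cost information.}
For discrete probability distributions $P,P'$, write the divergence as
\[D(P\|P')=\sum_x\Bigl(P(x)\log\frac{P(x)}{P'(x)}-\bigl(P(x)-P'(x)\bigr)\log e\Bigr).\]
Every term is nonnegative, and a term with $P(x)>KP'(x)$ is at least $P(x)\log(K/e)$. Under $\Prob_{id}$ with $j\ne i$, the ratio of the joint law of $(a_j,\Pi_t)$ to the product of its marginals is exactly $\theta_{jt}$, by \eqref{eq:factor}. Since $I(a_j;\Pi_t)\le I(a_j;\Pi)$,
\begin{equation}\label{eq:tail}
\sum_{j\ne i}\Prob_{id}[\theta_{jt}>K]\le\frac{J_{id}}{\log(K/e)}\qquad(K>e).
\end{equation}

\paragraph{Records have small total weight.}
Fix an internal node $v$, a nonnegative function $g$ on indices, and $M\ge0$. Call a leaf $\ell$ in the subtree of a child $v'$ of $v$ a \emph{record} if $g(\ell)\le M$ and $g(\ell)>2g(d)$ for all $d<v'$. Then
\begin{equation}\label{eq:record}
\sum_{\ell\text{ a record}}Q(\ell)g(\ell)\le\frac{2M}v.
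\end{equation}
To see this, take the largest value of $g$ on the records in each child's subtree that contains one. From left to right, these values more than double at each step, so their sum is at most $2M$. Each child's subtree has $Q$-mass at most $1/v$.

\paragraph{Masked targets resemble decoys.}
Let $(\ell,\pi)$ be an outcome of the target experiment through time $t$. Suppose that agency $i$ is masked and that all the ratios $\theta_{jt}$ are at most $K$, where $K\ge1$. Then
\begin{align}
\Prob_*[\Pi_t=\pi\mid\ell]&\le2K^h\sum_{d<v_t}\Prob_{id}[\Pi_t=\pi],\label{eq:swap1}\\
\Prob_*[\ell,\ \Pi_t=\pi]&\le2K^h\sum_{d<v_t}\Prob_{id}[a_j=\ell,\ \Pi_t=\pi]\qquad(j\ne i).\label{eq:swap2}
\end{align}
For \eqref{eq:swap1}, bound the $i$th factor of \eqref{eq:factor} by $2\sum_{d<v_t}\phi_i(\pi\mid d)$, and the factor of each other informed agency $j'$ by $K\psi_{j'}(\pi)$. For \eqref{eq:swap2}, do the same but keep the term $Q(\ell)\phi_j(\pi\mid\ell)$.

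\begin{proof}[Proof of Lemma~\ref{lem:persist}]
\emph{Round one.} The ratio $\theta_{j1}$ depends only on $a_j$ and on agency $j$'s first message. It has the same law under $\Prob_*$ as under $\Prob_{i0}$ for each $i\ne j$. By \eqref{eq:tail} and \eqref{eq:J}, for $K>e$,
\begin{equation}\label{eq:first}
\sum_j\Prob_*[\theta_{j1}>K]=\frac1{h-1}\sum_i\sum_{j\ne i}\Prob_{i0}[\theta_{j1}>K]\le\frac J{\beta\log(K/e)}.
\end{equation}
Take $K=2^{N^2}$ and use $\beta\ge63/128$. The probability that some agency is not quiet is then at most $3J/N^2$.

Now take $K=N/\log N$. Write $\phi_j(y\mid a)$ for the probability that agency $j$ with index $a$ sends first message $y$, and $\psi_j(y)$ for its average under $Q$. Apply \eqref{eq:record} at the root with $g=\phi_j(y\mid\cdot)$ and $M=K\psi_j(y)$, and sum over $y$. This gives
\[\Prob_*[\theta_{j1}\le K\text{ and $j$ is not masked at time }1]\le\frac{2K}N=\frac2{\log N}.\]
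Together with \eqref{eq:first}, the expected number of unmasked agencies is at most $J/(\beta\Lambda)+2h/\log N$. If fewer than two agencies are masked, then at least $h-1\ge h/2$ are unmasked. Markov's inequality yields
\begin{equation}\label{eq:roundone}
\Prob_*[\text{not concealed at time }1]\le\frac J{(h-1)\beta\Lambda}+\frac4{\log N}+\frac{3J}{N^2}.
\end{equation}

\emph{Later rounds.} Let $2\le t\le k$, and let $v$ be a node at depth $t-1$. Let $u\ge N$ be the label created just before $v$, so that $v=2^{2^{2^u}}$. Suppose that $v_{t-1}=v$ and that the run is concealed at time $t-1$ but not at time $t$. Since $h\ge2$, one of two events occurs.

\emph{(a) Some agency is not quiet at time $t$.} The parent $v_{t-2}$ has label at most $u$. Thus $K_{v_{t-2}}^h\le2^{u^3}$, whether or not that parent is the root. Fix $j$. On each outcome $(\ell,\pi)$ that has $v_{t-1}=v$ and is concealed at time $t-1$, some $i\ne j$ is masked. Every index below $v$ is at most $u$, so \eqref{eq:swap2} at time $t-1$ gives
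\[\Prob_*[\ell,\ \Pi_{t-1}=\pi]\le2^{u^3+1}\sum_{i\ne j}\sum_{d\le u}\Prob_{id}[a_j=\ell,\ \Pi_{t-1}=\pi].\]
The ratio $\theta_{jt}$ is a function of $a_j$, $\Pi_{t-1}$, and agency $j$'s next message. By Lemma~\ref{lem:single}, its conditional law given $(a_j,\Pi_{t-1})$ is the same under $\Prob_*$ and $\Prob_{id}$. Multiply the last display by the conditional probability that $\theta_{jt}>K_v$, and sum over $(\ell,\pi)$ and $j$. By \eqref{eq:tail}, \eqref{eq:J}, and \eqref{eq:mass}, event (a) has probability at most
\[
\frac{2^{u^3+1}}{\log(K_v/e)}\sum_i\sum_{d\le u}J_{id}
\le\frac{2^{u^3+1}\,h\,u^2(u!)^{2m}}{\log(K_v/e)}\,J\le\frac J{u^3}.
\]
The last step uses $u\ge\max\{m,64\}$, which gives
\[2^{u^3+1}u^6(u!)^{2m}\le2^{2u^3}\le\frac{2^{2^u}}{2u}-2\le\log(K_v/e).\]

\emph{(b) All agencies are quiet at time $t$, but some agency $j$ is not masked.} Fix $j$ and a $t$-round transcript $\pi$. In \eqref{eq:factor}, bound the factor of each informed $i\ne j$ by $K_v\psi_i(\pi)$. Then apply \eqref{eq:record} at $v$ with $g=\phi_j(\pi\mid\cdot)$ and $M=K_v\psi_j(\pi)$. The contribution of $(j,\pi)$ is at most
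\[\frac{2K_v^h}v\,\psi_1(\pi)\cdots\psi_m(\pi).\]
The product $\psi_1\cdots\psi_m$ is the law of $\Pi_t$ when all indices are independent draws from $Q$, so it sums to one. Event (b) therefore has probability at most $2h/\sqrt v\le u^{-3}$.

Distinct nodes $v$, at any depths, have distinct predecessors $u$. The probability that concealment holds at some time and fails at the next is thus at most
\[(J+1)\sum_{u\ge N}u^{-3}\le\frac{J+1}{N^2}.\]
Adding \eqref{eq:roundone} completes the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:dilution}]
The informed agencies have zero supply, so their top-ups vanish almost surely. Utility is then the smaller of $X_m$ and $\min_{j\le h}w_j$. Decoys contribute at most $\sum_{d\in\cL}p_d\gamma/r_d\le\gamma\sum_{d>N}d^{-2}\le\gamma/N$. Targets that are not concealed at time $k$ contribute at most $\gamma\chi$.

Consider an outcome $(\ell,\pi)$ that is concealed at time $k$. All the ratios $\theta_{jk}$ are at most $\ell$. For $k\ge2$ this holds because $K_{v_{k-1}}\le v_{k-1}<\ell$. For $k=1$ it holds because $\theta_{j1}\le1/Q(\ell)=N$. Also, \eqref{eq:mass} with $u=\ell-1$ gives $p_d\ge\ell^{2h}r_\ell$ for every $d<\ell$. By \eqref{eq:swap1} with $K=\ell$,
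\[
r_\ell\,\Prob_*[\Pi=\pi\mid\ell]
\le\frac{2h}{\ell^h}\sum_i\sum_{d<\ell}\frac{p_d}h\,\Prob_{id}[\Pi=\pi]
\le\frac1N\,\Prob[\Pi=\pi],
\]
where we used $2h/N^h\le1/N$. By Lemma~\ref{lem:single}, the supplier's expected top-up on transcript $\pi$ is a number $x(\pi)$ that does not depend on the class. Multiply the last display by $Q(\ell)x(\pi)$ and sum over concealed outcomes. The supplier's spending on concealed targets, and hence their contribution to utility, is at most $\E X_m/N$.
\end{proof}

\subsection{The frontier}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $\lambda=2^b$ and $N=\lfloor\lambda/(6mb)\rfloor$. If $N<\max\{m,64\}$, then $b=O(\log(mb))$, and the asserted bound is nonpositive for a suitable absolute constant. In that case take $\bw\equiv(\eta,\ldots,\eta)$ and zero supplies.

Otherwise $\lambda=\lambda_k(1/\eta)$ and $5mN\log N\le5\lambda/6\le\lambda-1$. By Lemma~\ref{lem:size}, the nested target--decoy family has $\OPT=\eta$. Let $\bar J=\E_ZJ$, which is at most the disclosure. Average Lemmas~\ref{lem:dilution} and~\ref{lem:persist} over $Z$, and use $\gamma\le\eta$ and the supply $q_m=\eta$. A protocol with welfare at least $\rho\eta$ must satisfy
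\[\rho\le\frac{\bar J}{(h-1)\beta\Lambda}+\frac4{\log N}+\frac{4\bar J+1}{N^2}+\frac2N.\]
If $\bar J\le h\log N$, the last two terms total at most $(4\log N+3)/N\le3/\log N$. Since $p_0\ge1-1/N$ and $\Lambda\le\log N$, we obtain
\[\bar J\ge\frac{(h-1)^2}h\,(\rho\Lambda-8).\]
This inequality is trivial if $\bar J>h\log N$. Finally, $N\ge\lambda/(12mb)$ and $\log N\le b$, so $\Lambda\ge b-O(\log(mb))$. The statement about bits follows from \eqref{eq:disclosure}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:frontier}]
The upper bound is Theorem~\ref{thm:upper}. For the lower bound, note that an agency with a constant coordinate can be silenced. Add its private seed to the public seed, so that everyone can compute its messages. The allocation and the other agencies' message lengths do not change.

Silence agency $m$ in the instance of Theorem~\ref{thm:lower}. By that theorem, one of the other $m-1$ agencies sends at least
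\[\Bigl(1-\frac1{m-1}\Bigr)^2\rho b-O(\log(mb))\]
expected bits per individual. This proves the bound for $m\le m_0:=\lfloor b\rfloor+2$.

For $m>m_0$, start from the instance with $m_0$ agencies, and add agencies with coordinate identically one and zero supply. They do not affect utility, and they can be silenced. As $m_0-1\ge b$, the resulting lower bound is $\rho b-O(\log b)$. This also proves the final statement.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:rounds}]
Write $\alpha=\alpha(1/\eta)$. Then $b_\alpha(\eta)=2$, so $\alpha$ rounds suffice by Theorem~\ref{thm:upper} if $c_0$ is large enough.

As $\eta\downarrow0$ we have $\alpha\to\infty$. By the minimality of $\alpha$,
\[1/\eta>A_{\alpha-1}(4)=A_{\alpha-2}\bigl(A_{\alpha-1}(3)\bigr),\]
so $\lambda_{\alpha-2}(1/\eta)>A_{\alpha-1}(3)$. This tends to infinity, because $A_{i+1}(3)=A_i(4)>A_i(3)$ for all $i$. The constants in Theorem~\ref{thm:frontier} do not depend on $k$, so $\BITS_{\alpha-2}(m,\eta,\rho)\to\infty$. Using fewer rounds cannot lower the cost.
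\end{proof}

\subsection{One-round cases}

\begin{proof}[Proof of Proposition~\ref{prop:easy}]
Draw the family $\cA$ of Lemma~\ref{lem:exact} publicly. We use a prefix-free code that spends $O(\log(2+|i|))$ bits on an integer $i$ \citep{elias1975}.

\emph{Two agencies.} There are five admission families, with service levels
\[\min\{w_1,w_2\},\qquad1,\qquad w_1,\qquad w_2,\qquad\max\{w_1,w_2\}.\]
The first two can be implemented without messages. In the other three, $V=\max_{j\in T}w_j$ for a publicly known set $T$. Each $j\in T$ sends the rank of $\lfloor w_j/\OPT\rfloor_G$ in $G\cup\{0\}$. Since $w_j\le V$, this rank is $O(s^2+sY)$, and its expected code length is $O(\log s)$. Everyone learns $\lfloor Y\rfloor_G$. Feasibility and welfare follow as in Theorem~\ref{thm:upper}.

\emph{Independent coordinates.} Let $\delta=\eps/(2m)$. For $i\in\mathbb Z$, let $c_i=(1+\delta)^i/(1+(1+\delta)^i)$, so that
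\[c_i-c_{i-1}=\delta\,c_{i-1}(1-c_i).\]
Let $F_j^{-1}$ be the quantile function of $w_j$. Using its private seed to split atoms, agency $j$ obtains a uniform $U_j\in(0,1)$ with $w_j=F_j^{-1}(U_j)$ almost surely. It sends the integer $i$ with $U_j\in(c_{i-1},c_i]$. We have $\E|i|=O(1/\delta)$, so the expected length is $O(\log(1/\delta))$. Everyone learns $\bar w_j=F_j^{-1}(c_i)\ge w_j$.

Fix $\mu$ and put $p=\Prob[w_j<\mu]$. The event $w_j<\mu\le\bar w_j$ forces $U_j$ into the cell that contains $p$. Its probability is thus at most $\delta p(1-p)$. By independence, for every $S$,
\begin{align*}
\Prob[S^\mu(\bar\bw)=S]&\le(1+\delta)^m\,\Prob[S^\mu(\bw)=S],\\
\Prob[S^\mu(\bar\bw)=S^\mu(\bw)=S]&\ge(1-\delta)^m\,\Prob[S^\mu(\bw)=S].
\end{align*}
Consider the top-ups $X_j=(V(\bar\bw)-\bar w_j)_+$. By the first inequality and \eqref{eq:compare}, $\E X_j\le(1+\delta)^mq_j$.

Let $\Gamma$ be the set of $\mu\in(0,1]$ with $S^\mu(\bar\bw)=S^\mu(\bw)\in\cA$. For each $j$, this set is contained in $(0,w_j]\cup(\bar w_j,V(\bar\bw)]$. Utility is therefore at least its Lebesgue measure $|\Gamma|$. By the second inequality, $\E|\Gamma|\ge(1-\delta)^m\OPT$. Supplying these top-ups with public probability $(1+\delta)^{-m}$ is feasible, and gives welfare at least $(1-\delta)^{2m}\OPT\ge(1-\eps)\OPT$.
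\end{proof}

\end{document}
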